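# TOTAL VARIATION MINIMIZATION ON DELAUNAY MESHES: SHARP BOUNDS FOR PIECEWISE CONSTANTS AND A COUNTEREXAMPLE FOR AFFINE ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite element methods for total variation minimization are studied without assuming shape regularity. On Delaunay triangulations in $\mathbb R^d$ with vanishing circumradii, and more generally on orthogonal meshes of vanishing size, piecewise constants asymptotically overestimate the total variation by at most the factor $\sqrt d$. This factor is optimal. For orthogonal triangulations of a square, the norms that can replace the Euclidean norm in the limit are characterized. Continuous, piecewise affine approximations converge on arbitrary triangulations with $o(h^{-d-1})$ elements of diameter $O(h)$. For $d=3$ this exponent is optimal even among Delaunay meshes: there are Delaunay triangulations of the cube on which the piecewise constant approximations converge to the exact solution for all data, while the piecewise affine ones in general do not.

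**Key words.** total variation, finite elements, Delaunay triangulations, $\Gamma$-convergence, locking

**AMS subject classifications.** 65N12, 65N30, 65N50, 49J45

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, let $g\in L^2(\Omega)$, and let $\alpha>0$. The model of [ROF92] defines $u\in BV(\Omega)\cap L^2(\Omega)$ as the minimizer of

$$E(v)=\|Dv\|+(\alpha/2)\|v-g\|_{L^2(\Omega)}^2,$$

where $\|Dv\|$ is the Euclidean total variation of $v$ in $\Omega$. Bartels [Bar12] compared the minimizer $u_h^0$ of $E$ among piecewise constant functions with the minimizer $u_h^1$ among continuous, piecewise affine functions. He proved that $u_h^1\to u$ on shape regular triangulations. He also showed that piecewise constants can fail: on a grid of squares, a diagonal interface can only be approximated at $\sqrt2$ times its length.

This comparison raises two questions. How large can the defect of piecewise constants be? And are affine elements always the safer choice? We answer both for Delaunay triangulations whose largest circumradius $h$ tends to zero. No angle condition is imposed, so for $d\ge3$ the elements may be arbitrarily flat.

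The first answer is that the example of [Bar12] already shows the worst planar case. For every $v\in BV(\Omega)$ there are piecewise constant functions $v_h\to v$ with

$$\limsup_{h\to0}\|Dv_h\|\le\sqrt d\,\|Dv\|.$$

Consequently $\limsup_{h\to0}E(u_h^0)\le\sqrt d\,E(u)$, and the constant is optimal in every dimension. The proof only uses that the segment joining the centers of two neighboring cells is orthogonal to their common side and correctly oriented. It therefore also covers Voronoi and weighted Delaunay meshes.

For triangulations of a square with this orthogonality property we determine all possible homogeneous anisotropies. The functional $\int_\Omega\varphi(Dv)$ with a norm $\varphi$ is a $\Gamma$-limit of the discrete total variations if and only if

$$|\xi|\le\varphi(\xi)\le\int|\xi\cdot\omega|\,\mathrm d\mu(\omega)\qquad\text{for all }\xi\in\mathbb R^2$$

for some nonnegative measure $\mu$ on the unit circle with $\int\omega\otimes\omega\,\mathrm d\mu=I$.

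The second answer depends on the dimension. Affine elements converge on planar Delaunay meshes with $h\to0$. In any dimension they converge, regardless of element shapes, if there are $o(h^{-d-1})$ elements. However, for every sequence $\kappa_n\to\infty$ we construct Delaunay triangulations of $(0,1)^3$ with $O(\kappa_nh_n^{-4})$ elements on which the two methods exchange their roles. The piecewise constant minimizers converge to $u$ for all $g$ and $\alpha$, whereas every accumulation point $v$ of the piecewise affine minimizers satisfies $\partial_1\partial_3v=0$. These meshes are built for this purpose, and we do not suggest that mesh generators typically produce them.

Anisotropic limits of piecewise constants on periodic triangulations are studied in [CIW23], and random Voronoi meshes in [HGT22]. That special meshes can remove the anisotropy goes back to [RS96, BL03]. On planar Delaunay meshes the defect can be bounded through shortest edge paths, which are at most $1.998$ times as long as straight segments [Xia13]. The constant $\sqrt2$ cannot be obtained from such a bound, because the worst ratio exceeds $\pi/2$ [BDLSV11].

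The work closest to our first result is [EN20], which extends [BTZ00]. It approximates a surface by the Delaunay sides whose dual edges cross it. Averaged over rigid motions, this multiplies the area by a universal constant, $4/\pi$ for $d=2$ and $3/2$ for $d=3$. Our interpolant applies the same rule to level sets, and the identity behind our estimate is familiar from finite volume methods [EGH00]. To our knowledge, the optimal worst-case constant and the characterization of the limits are new. The construction for the latter uses the multigrids of [dB81] and the idea of designing a metric through a network of cheap lines; cf. [BBF02, BK18].

Error estimates for affine elements on shape regular meshes are given in [Bar12, BNS14]. Their failure in $H^1$ on degenerate planar meshes is analyzed in [BA76, Kuc16], the planar circumradius condition in [KT15], and the effect of flat Delaunay tetrahedra in [QLMKR26]. For the total variation, flatness alone does no harm. Our example instead stacks many flat elements on the same pair of edges.

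Section 2 fixes notation and collects approximation results. The bound $\sqrt d$ is proved in section 3, and the planar limits are characterized in section 4. Section 5 treats affine elements and contains the three-dimensional construction.

## 2. Preliminaries

The letter $c$ stands for constants that do not depend on the mesh.

### 2.1. Finite element spaces

A mesh $\mathcal T_h$ is a finite face-to-face partition of $\overline\Omega$ into convex polytopes. It is a triangulation if all cells are simplices. We write $\mathcal L^0(\mathcal T_h)$ for the piecewise constant functions and, on triangulations, $\mathcal S^1(\mathcal T_h)$ for the continuous, piecewise affine functions. The minimizers of $E$ in these spaces are $u_h^0$ and $u_h^1$.

An interior side $S=T_-\cap T_+$ carries the unit normal $\nu_S$ pointing into $T_+$. For $v_h\in\mathcal L^0(\mathcal T_h)$ and $[v_h]_S=v_h|_{T_+}-v_h|_{T_-}$ we have

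$$\|Dv_h\|=\sum_S|S|\,|[v_h]_S|;$$

cf. [Bar12, Lemma 4.1]. Sums over $S$ always run over interior sides.

### 2.2. Orthogonal and Delaunay meshes

A mesh is *orthogonal of size $h$* if there are points $c_T\in\mathbb R^d$ and numbers $\ell_S\ge0$ such that

$$|x-c_T|\le h\quad\text{for all }x\in T,\qquad c_{T_+}-c_{T_-}=\ell_S\nu_S$$

for all cells $T$ and interior sides $S$. The point $c_T$ need not belong to $T$. We denote the segment from $c_{T_-}$ to $c_{T_+}$ by $S^*$. Every point of $S^*$ is within distance $h$ of every point of $S$.

A triangulation is *Delaunay* if no open circumball of an element contains a vertex. It is then orthogonal, with $c_T$ the circumcenters and $h$ the largest circumradius. Indeed, let $\pi_T(x)=|x-c_T|^2-R_T^2$, where $R_T$ is the circumradius. The affine function $\pi_{T_-}-\pi_{T_+}$ has gradient $2(c_{T_+}-c_{T_-})$, vanishes on $S$, and is nonnegative at the remaining vertex of $T_+$. Convex combinations of $\pi_{T_-}$ and $\pi_{T_+}$ also show that

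$$\text{for }z\in S^*\text{ the vertices of }S\text{ are nearest to }z\text{ among all vertices.}\tag{2.1}$$

Let $P\subset\mathbb R^d$ be locally finite and within bounded distance of every point. Its Delaunay cells are the full-dimensional sets $\operatorname{conv}(P\cap\partial B)$, where $B$ is an open ball disjoint from $P$. They partition $\mathbb R^d$ face-to-face and can be triangulated compatibly without new vertices; cf. [DRS10].

### 2.3. Smooth functions and step functions

For a norm $\varphi$ let $\|Dv\|_\varphi=\int_\Omega\varphi(Dv)$. Given $p\in\{1,2\}$ and $v\in BV(\Omega)\cap L^p(\Omega)$, there are $v_k\in C_c^\infty(\mathbb R^d)$ with

$$v_k\to v\ \text{ in }L^p(\Omega),\qquad\|Dv_k\|_\varphi\to\|Dv\|_\varphi.\tag{2.2}$$

This follows from strict density of smooth functions and Reshetnyak's continuity theorem [AFP00].

If $\Omega=(0,1)^d$, we set $Q=(-1,2)^d$. A *step function* has compact support in $Q$ and is constant on the cells of a finite arrangement of hyperplanes, none of which is parallel to a coordinate hyperplane.

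The functions in (2.2) can then be chosen as step functions. To see this, approximate a smooth function by a continuous, piecewise affine $f$ with compact support in $Q$. After a small rotation no nonzero gradient of $f$ is parallel to an axis. For almost every $s\in(0,1)$ the function $\varepsilon\lfloor s+f/\varepsilon\rfloor$ is a step function within $\varepsilon$ of $f$. By the coarea formula, the mean over $s$ of its $\varphi$-variation is $\|Df\|_\varphi$. A suitable choice of $s$ and lower semicontinuity give (2.2).

### 2.4. Discrete minimizers

**LEMMA 2.1 (comparison).** *Let $u_h$ minimize $E$ in a finite-dimensional subspace $V_h$. Suppose that there are $v_h\in V_h$ with $v_h\to u$ in $L^2(\Omega)$ and $\limsup\|Dv_h\|\le\lambda\|Du\|$. Then*

$$\limsup_{h\to0}E(u_h)\le E(u)+(\lambda-1)\|Du\|,\qquad\limsup_{h\to0}\alpha\|u-u_h\|_{L^2(\Omega)}^2\le(\lambda-1)\|Du\|.$$

*Proof.* The first bound follows from $E(u_h)\le E(v_h)$. Minimality and strong convexity give

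$$(\alpha/2)\|u-u_h\|_{L^2(\Omega)}^2\le E(u_h)-E(u),\qquad(\alpha/2)\|v_h-u_h\|_{L^2(\Omega)}^2\le E(v_h)-E(u_h).$$

Adding these inequalities and letting $h\to0$ proves the second bound. ∎

## 3. Piecewise constants on orthogonal meshes

When the sides of an orthogonal mesh are weighted with the lengths $\ell_S$, their normals have asymptotically isotropic second moments.

**LEMMA 3.1 (isotropy).** *Let $\mathcal T_h$ be orthogonal of size $h$ and let $A$ be a Lipschitz continuous field of symmetric matrices. With the outer normal $\nu$ of $\Omega$ we have*

$$\Big|\sum_S\ell_S\int_S\nu_S\cdot A\nu_S\,\mathrm ds-\int_\Omega\operatorname{tr}A\,\mathrm dx\Big|\le h\big(\|\operatorname{div}A\|_{L^1(\Omega)}+\|A\nu\|_{L^1(\partial\Omega)}\big).$$

*Proof.* The field defined by $e(x)=c_T-x$ on $T$ satisfies $|e|\le h$. It has gradient $-I$ in every cell and jumps by $\ell_S\nu_S$ across $S$. Integration by parts in the cells gives

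$$\int_\Omega e\cdot\operatorname{div}A\,\mathrm dx=\int_\Omega\operatorname{tr}A\,\mathrm dx-\sum_S\ell_S\int_S\nu_S\cdot A\nu_S\,\mathrm ds+\int_{\partial\Omega}e\cdot A\nu\,\mathrm ds.\qquad∎$$

For continuous $v:\mathbb R^d\to\mathbb R$ we define $J_hv\in\mathcal L^0(\mathcal T_h)$ by $J_hv|_T=v(c_T)$.

**THEOREM 3.1 (universal bound).** *Let $\mathcal T_h$ be orthogonal of size $h\le1$. For $v\in C_c^\infty(\mathbb R^d)$ we have*

$$\|DJ_hv\|\le\sqrt d\,\|\nabla v\|_{L^1(\Omega)}+ch\|\nabla v\|_{W^{1,\infty}(\mathbb R^d)},\tag{3.1}$$

*where $c$ depends only on $\Omega$. For any sequence of such meshes with $h\to0$ and any $v\in BV(\Omega)\cap L^p(\Omega)$, $p\in\{1,2\}$, there are $v_h\in\mathcal L^0(\mathcal T_h)$ with*

$$v_h\to v\ \text{ in }L^p(\Omega),\qquad\limsup_{h\to0}\|Dv_h\|\le\sqrt d\,\|Dv\|.\tag{3.2}$$

*In particular,*

$$\limsup_{h\to0}E(u_h^0)\le\sqrt d\,E(u),\qquad\limsup_{h\to0}\|u-u_h^0\|_{L^2(\Omega)}^2\le\frac{\sqrt d-1}{\alpha}\|Du\|.\tag{3.3}$$

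*Proof.* Integrating $\nabla v$ along $S^*$ shows for every $x\in S$ that

$$|[J_hv]_S|\le\ell_S\big(|\nabla v(x)\cdot\nu_S|+h\|D^2v\|_{L^\infty}\big).\tag{3.4}$$

Set $M(0)=0$ and, for $\xi\ne0$,

$$M(\xi)=\frac1{2\sqrt d}\Big(|\xi|I+d\,\frac{\xi\otimes\xi}{|\xi|}\Big).$$

The map $M$ is Lipschitz continuous and $\operatorname{tr}M(\xi)=\sqrt d\,|\xi|$. Young's inequality gives $|\xi\cdot\omega|\le\omega\cdot M(\xi)\omega$ for unit vectors $\omega$. We integrate (3.4) over $S$, sum over the sides, and apply Lemma 3.1 with

$$A=M(\nabla v)+h\|D^2v\|_{L^\infty}I.$$

This proves (3.1). Since $|J_hv-v|\le h\|\nabla v\|_{L^\infty}$, (2.2) and a diagonal argument yield (3.2). Lemma 2.1 and $\|Du\|\le E(u)$ then give (3.3). ∎

*Example 3.1 (optimality).* Divide $\Omega=(0,1)^d$ into equal cubes, and divide each cube into $d!$ simplices according to the order of the local coordinates. These triangulations are Delaunay and shape regular. On them the factor $\sqrt d$ cannot be reduced in (3.2), nor, uniformly in the data, in the energy bound of (3.3).

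*Proof.* Every simplex has the circumball of its cube. The normals are $\pm e_i$ and $(e_i-e_j)/\sqrt2$, so $z=(1,\dots,1)$ satisfies $|z\cdot\nu_S|\le1$. Let $g(x)=z\cdot x$, for which $\|Dg\|=\sqrt d$. For $\theta\in C_c^\infty(\Omega)$ with $0\le\theta\le1$ and $v_h\in\mathcal L^0(\mathcal T_h)$ we have

$$\|Dv_h\|\ge\int_\Omega\theta z\cdot Dv_h=d\int_\Omega\theta\,\mathrm dx-\int_\Omega(v_h-g)\,z\cdot\nabla\theta\,\mathrm dx.$$

Hence $v_h\to g$ in $L^1(\Omega)$ implies $\liminf\|Dv_h\|\ge d$. Moreover,

$$E(u_h^0)\ge d\int_\Omega\theta\,\mathrm dx-\frac1{2\alpha}\|z\cdot\nabla\theta\|_{L^2(\Omega)}^2,\qquad E(u)\le E(g)=\sqrt d.$$

It remains to choose $\int_\Omega\theta\,\mathrm dx$ close to one and then $\alpha$ large. ∎

*Remark 3.1.* (i) Small diameters alone give no bound. In the triangulations of the square from [BA76], all interior sides can be given slopes at most $\varepsilon_h\to0$. Then $\|D_1v_h\|\le\varepsilon_h\|Dv_h\|$, so every accumulation point of $(u_h^0)$ is independent of $x_1$.

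(ii) With $\xi^\top\xi$ in place of $\xi\otimes\xi$, the proof gives (3.2) for vector-valued functions and the Frobenius norm. For $v(x)=x$ no sequence of meshes does better. Indeed, $\operatorname{div}v_h\le|Dv_h|$ for piecewise constant fields, so $v_h\to v$ implies $\liminf\|Dv_h\|\ge d|\Omega|=\sqrt d\,\|Dv\|$. This obstruction is known; cf. [BI25].

## 4. Attainable anisotropies in the plane

In this section $\Omega=(0,1)^2$. A sequence of meshes $(\mathcal T_n)$ *generates* the norm $\varphi$ if the total variation, restricted to $\mathcal L^0(\mathcal T_n)$, $\Gamma$-converges in $L^1(\Omega)$ to $\|D\cdot\|_\varphi$. A nonnegative measure $\mu$ on the unit circle is *isotropic* if $\int\omega\otimes\omega\,\mathrm d\mu=I$. The function

$$\psi_\mu(\xi)=\int|\xi\cdot\omega|\,\mathrm d\mu(\omega)$$

is then a norm with $|\xi|\le\psi_\mu(\xi)\le\sqrt2\,|\xi|$.

**THEOREM 4.1 (characterization).** *A norm $\varphi$ on $\mathbb R^2$ is generated by a sequence of orthogonal triangulations of $\Omega$ with sizes tending to zero if and only if $|\cdot|\le\varphi\le\psi_\mu$ for some isotropic measure $\mu$.*

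We first express generation through path lengths. Let $\xi^\perp$ be the rotation of $\xi$ by $\pi/2$ and set $\widetilde\varphi(\xi)=\varphi(\xi^\perp)$.

**LEMMA 4.1 (path distances).** *Let $\mathcal M_n$ be locally finite face-to-face partitions of $\mathbb R^2$ into convex polygons of diameter at most $\varepsilon_n\to0$. Suppose that the lengths $\varrho_n(x,y)$ of shortest edge paths satisfy*

$$|\varrho_n(x,y)-\widetilde\varphi(x-y)|\le\varepsilon_n\qquad\text{for all vertices }x,y\in Q.$$

*Let $\mathcal T_n$ be obtained by restricting $\mathcal M_n$ to $\overline\Omega$ and subdividing the cells cut by $\partial\Omega$. Then $(\mathcal T_n)$ generates $\varphi$.*

*Proof.* For the lower bound let $z\in\mathbb R^2$ satisfy $z\cdot\xi\le\varphi(\xi)$ for all $\xi$. On the vertices in $Q$ define

$$f_n(x)=\min_y\big(z\cdot y^\perp+\varrho_n(y,x)\big),$$

where $y$ ranges over these vertices, and extend $f_n$ affinely along edges. The tangential derivative satisfies $|\partial_tf_n|\le1$, and $b_n(x)=f_n(x)-z\cdot x^\perp$ satisfies $|b_n|\le\varepsilon_n$.

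Orient the sides by $t^\perp=\nu_S$. Let $v_n\in\mathcal L^0(\mathcal T_n)$, let $0\le\theta\in C_c^\infty(\Omega)$, and let $n$ be large. The integral of $\partial_t(\theta b_n)$ around each cell vanishes, so $\sum_S[v_n]_S\int_S\partial_t(\theta b_n)\,\mathrm ds=0$. Therefore

$$\int_\Omega\theta z\cdot Dv_n=\sum_S[v_n]_S\int_S(\theta\,\partial_tf_n+b_n\partial_t\theta)\,\mathrm ds\le\int_\Omega\theta\,|Dv_n|+\varepsilon_n\|\nabla\theta\|_{L^\infty}\|Dv_n\|.$$

Suppose that $v_n\to v$ in $L^1(\Omega)$ with bounded variations. We sum this inequality over finitely many pairs $(\theta_i,z_i)$ with $\sum_i\theta_i\le1$ and pass to the limit. The supremum over all such families gives $\|Dv\|_\varphi\le\liminf\|Dv_n\|$.

For the upper bound it suffices, by section 2.3, to consider a step function $w$. Its oriented jump segments, weighted by the jumps, form a cycle. Divide them into $O(\varepsilon_n^{-1/2})$ pieces of length at most $\varepsilon_n^{1/2}$. Move every endpoint to a nearest vertex and replace every piece by a shortest edge path. The result is again a cycle, and hence defines a compactly supported function $w_n$ that is constant on the cells of $\mathcal M_n$.

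A piece with displacement $\xi$ is replaced by a path of length at most $\widetilde\varphi(\xi)+c\varepsilon_n$. This path stays within distance $c\varepsilon_n^{1/2}$ of the piece and has displacement $\xi+O(\varepsilon_n)$. Thus the measures $Dw_n$ are bounded and converge weakly* to $Dw$, so $w_n\to w$ in $L^1$. Since $|Dw|(\partial\Omega)=0$, summing over the paths that meet $\Omega$ gives $\limsup\|Dw_n\|\le\|Dw\|_\varphi$. ∎

*Proof of Theorem 4.1.* Suppose that orthogonal meshes with $h\to0$ generate $\varphi$. Lower semicontinuity of the total variation gives $\varphi\ge|\cdot|$. By Lemma 3.1 with constant matrices, a subsequence of the measures

$$\mu_h=\sum_S\ell_S|S|\,\delta_{\nu_S}$$

converges weakly to an isotropic measure $\mu$. For $v(x)=\xi\cdot x$ we have $J_hv\to v$ and $\|DJ_hv\|=\int|\xi\cdot\omega|\,\mathrm d\mu_h$. Hence $\varphi(\xi)\le\psi_\mu(\xi)$.

For the converse, fix $0<\varepsilon<1/4$. We construct a partition as in Lemma 4.1 with tolerance $c\varepsilon$.

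*Step 1: Reduction to finitely many directions.* After rotating $\mu$ we have $|\cdot|\le\widetilde\varphi\le\psi_\mu$. Approximate $(1-\varepsilon/2)\mu$ by a finitely supported measure with second moment at most $I$, and add atoms in two eigendirections to restore isotropy. This gives pairwise nonparallel unit vectors $\omega_i$ and weights $\mu_i>0$ with

$$\sum_i\mu_i\,\omega_i\otimes\omega_i=I,\qquad\psi(\xi):=\sum_i\mu_i|\xi\cdot\omega_i|\ge(1-\varepsilon)\psi_\mu(\xi).$$

Replacing $\widetilde\varphi$ by $\max\{|\cdot|,(1-\varepsilon)\widetilde\varphi\}$ changes distances in $Q$ by at most $c\varepsilon$. We may thus assume that $|\cdot|\le\widetilde\varphi\le\psi$.

*Step 2: Shortcuts.* Choose a finite $\varepsilon$-dense subset of $Q$ with no three points collinear, and join all pairs of its points by segments. Remove pieces of total length at most $\varepsilon$ so that disjoint closed segments $I_1,\dots,I_J$ remain. Let $\delta_0>0$ be their least mutual distance.

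If $I_j$ has unit direction $t$, choose $\lambda_j\in[0,1]$ with

$$\lambda_j+(1-\lambda_j)\psi(t)=\widetilde\varphi(t).$$

Divide $I_j$ into intervals of length at most $\delta$ and mark the initial fraction $\lambda_j$ of each. We call the maximal marked segments *dashes*. Let $\varrho_*(x,y)$ be the infimal cost of a polygonal path from $x$ to $y$, where length is measured by $|\cdot|$ along dashes and by $\psi$ elsewhere.

A straight path in $I_j$ with displacement $\xi$ costs $\widetilde\varphi(\xi)+O(\delta)$. Hence $\varrho_*(x,y)\le\widetilde\varphi(x-y)+c\varepsilon+cJ\delta$ in $Q$.

Conversely, a nearly optimal path has Euclidean length at most $c$. Group its passages along dashes into maximal runs that belong to the same $I_j$. There are at most $1+c/\delta_0$ runs. Within a run, the parts between dashes can be straightened into $I_j$ without increasing the cost, so a run with displacement $\xi$ costs at least $\widetilde\varphi(\xi)-c\delta$. Outside the runs we use $\psi\ge\widetilde\varphi$. For sufficiently small $\delta$, the triangle inequality yields

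$$|\varrho_*(x,y)-\widetilde\varphi(x-y)|\le c\varepsilon\qquad\text{for }x,y\in Q.\tag{4.1}$$

The dashes are now fixed, and $m$ denotes their number.

*Step 3: A tiling with path distance close to $\psi$.* Choose $a_i>0$ with $a_{i+1}=\varepsilon a_i$ and with small sum $a=\sum_ia_i$. Let $q_i$ be the piecewise affine interpolant of $s^2/2$ on a grid of spacing $a_i/\mu_i$, and set

$$\Psi(y)=\sum_i\mu_i\,q_i(y\cdot\omega_i).$$

This convex function has kinks along families of parallel lines. We shift the grids so that no three lines meet. By isotropy, $|x-y|\le a$ for all $x\in\partial\Psi(y)$.

At a crossing $y$ of the families $i$ and $j$, the set $\partial\Psi(y)$ is a parallelogram with sides $a_i\omega_i$ and $a_j\omega_j$. These parallelograms are the maximal cells on which the convex conjugate $\Phi=\Psi^*$ is affine. They tile the plane face-to-face, and $|\nabla\Phi(x)-x|\le a$.

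The vertices of the tiling are the values of $\nabla\Psi$. Traversing an edge of length $a_i$ corresponds to crossing one line of family $i$. Counting the lines that separate two points shows that vertices $x,x'$ have path distance $\psi(x-x')+O(a)$. For $i<j$, a diagonal of a parallelogram has length at least $a_i-a_j\ge(1-2\varepsilon)(a_i+a_j)$. Inserting diagonals therefore reduces path distances by at most the factor $1-2\varepsilon$.

*Step 4: Insertion of the dashes.* For small $a$ no parallelogram meets two dashes. After a slight translation of the tiling, no dash contains a vertex. Prescribe the value $0$ at the vertices, and the value $-1$ at the endpoints of all intersections of dashes with parallelograms. Perturb these values slightly and generically in a bounded neighborhood of $\overline Q$.

On each parallelogram let $\chi$ be the lower convex envelope of the prescribed values. Then $\chi$ is continuous and compactly supported. Its affine pieces define a refinement $\mathcal M$ of the tiling, which consists of triangles near $\overline Q$. The dashes are unions of edges of $\mathcal M$, because each piece joins the two lowest points in its parallelogram.

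The normal derivative of $\Phi$ has a positive jump across every side of the tiling. For small $\eta>0$, the function $\Phi+\eta\chi$ thus has the same property on $\mathcal M$. Restrict it to $\overline\Omega$ and repeat the perturbation with generic values at the vertices, which triangulates the cells cut by $\partial\Omega$. Let $c_T$ be the gradient of the resulting convex function on $T$. These points make the triangulation orthogonal of size at most $ca$.

*Step 5: Path distances in $\mathcal M$.* A path in the definition of $\varrho_*$ can be assumed to use every dash at most once and to consist of at most $2m+1$ segments. By Step 3, each segment can be followed along edges at an additional cost $O(a)$.

Conversely, follow an edge path until it first reaches a parallelogram that meets some dash. Skip to its last visit to the parallelograms that meet this dash, and repeat. At most $m$ parts are skipped. Each is at least as long as the distance of its endpoints, which lie within $O(a)$ of the dash. The other parts only use sides and diagonals of parallelograms, so Step 3 applies to them. Altogether, the path distance $\varrho$ of $\mathcal M$ satisfies

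$$(1-2\varepsilon)\varrho_*-c(m+1)a\le\varrho\le\varrho_*+c(m+1)a.$$

We choose $a\le\varepsilon/(m+1)$. The assertion follows from (4.1) and Lemma 4.1 as $\varepsilon\to0$. ∎

*Remark 4.1.* (i) The norm $\lambda|\cdot|$ is attainable if and only if $1\le\lambda\le4/\pi$. Indeed, every $\psi_\mu$ has mean $4/\pi$ on the unit circle, and it is constant there if $\mu$ is uniform.

(ii) The proof of necessity works in every dimension. The triangulations constructed for sufficiency are weighted Delaunay triangulations. We do not know exactly which norms are generated by unweighted ones.

## 5. Piecewise affine approximation

Flat elements cannot prevent the convergence of $u_h^1$ unless there are very many of them.

**PROPOSITION 5.1 (convergence).** *Let $(\mathcal T_h)$ be arbitrary triangulations of $\Omega$ with element diameters $h_T$. Then $u_h^1\to u$ in $L^2(\Omega)$ under either of the following conditions:*

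*(i) $\sum_Th_T^{d+1}\to0$, which holds if $h_T\le ch$ and $\#\mathcal T_h=o(h^{-d-1})$;*

*(ii) $d=2$ and the largest circumradius tends to zero.*

*Proof.* Let $v$ be smooth with nodal interpolant $\mathcal I_hv$. In both cases $\mathcal I_hv\to v$ uniformly. By (2.2) and Lemma 2.1 it suffices to show that $\nabla\mathcal I_hv\to\nabla v$ in $L^1(\Omega)$.

(i) On $T$, the function $v$ differs from an affine Taylor polynomial by at most $ch_T^2$. A barycentric coordinate $\beta$ with opposite side $S$ satisfies $|T||\nabla\beta|=|S|/d\le ch_T^{d-1}$. Hence $\|\nabla(v-\mathcal I_hv)\|_{L^1(T)}\le ch_T^{d+1}$.

(ii) This is the circumradius condition; cf. [KT15]. By Rolle's theorem, the derivatives of $v-\mathcal I_hv$ in the edge directions are bounded by $ch_T$ on $T$. With the largest angle $\vartheta$ of $T$ we obtain $|\nabla(v-\mathcal I_hv)|\le ch_T/\sin\vartheta=2cR_T$. ∎

For $d=3$, vanishing circumradii do not suffice, and the exponent in (i) cannot be increased.

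**THEOREM 5.1 (reversal).** *Let $\Omega=(0,1)^3$ and let $\kappa_n\to\infty$ be positive integers. There are Delaunay triangulations $\mathcal T_n$ of $\Omega$ with largest circumradii $h_n\to0$ and $\#\mathcal T_n\le c\kappa_nh_n^{-4}$ such that, for all $g\in L^2(\Omega)$ and $\alpha>0$,*

*(i) the minimizers $u_n^0\in\mathcal L^0(\mathcal T_n)$ converge to $u$ in $L^2(\Omega)$;*

*(ii) all weak $L^2$ accumulation points of the minimizers $u_n^1\in\mathcal S^1(\mathcal T_n)$ belong to*

$$X=\{v\in L^2(\Omega):\partial_1\partial_3v=0\text{ in the sense of distributions}\}.$$

*If $g\notin X$ and $\alpha$ is sufficiently large, then $\liminf_n\|u-u_n^1\|_{L^2(\Omega)}>0$.*

The last statement applies, for instance, to the characteristic function of a ball in $\Omega$.

### 5.1. Construction of the meshes

Choose a countable family $\mathcal D$ of step functions that is dense in $BV(\Omega)\cap L^2(\Omega)$ in the sense of (2.2) with $p=2$ and $\varphi=|\cdot|$. This is possible because $L^2(\Omega)\times\mathbb R$ is separable. Let $H_1,H_2,\dots$ be the distinct planes of the corresponding arrangements.

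For given $n$ let $K=K_n\ge n+1$ be an integer, to be fixed in section 5.2, and set

$$r=K^{-3},\qquad L=K^{-2},\qquad N=\kappa_nK^4,\qquad t=1/(8N).$$

We call the planes $x_2\in L\mathbb Z$ *walls*. For $j\le n$, the *patch* $H_j'$ consists of the points of $H_j\cap\Omega$ that have distance at least $10r$ from the walls, from $\partial\Omega$, and from all $H_i$ with $i\le n$, $i\ne j$. The vertex set $P$ consists of

(a) the points of $r\mathbb Z^3\cap\overline\Omega$ at distance greater than $4r$ from all patches;

(b) a maximal $r$-separated subset of every patch;

(c) for every lattice square of side $r$ that lies in a wall and in the open cube $\Omega$, the points

$$m_l=y+r\big(0,\ lt,\ (-1)^l/4\big),\qquad l=0,\dots,N,$$

where $y$ is the center of the square.

Temporarily add all lattice points outside $\overline\Omega$. Every point of $\mathbb R^3$ is then within $(\sqrt3/2+5)r<6r$ of a vertex. The lattice cubes outside $\Omega$ are Delaunay cells, because the points in (b) and (c) have distance at least $r$ from $\partial\Omega$. The remaining cells partition $\overline\Omega$. Triangulating them gives a Delaunay triangulation $\mathcal T_n$ with vertex set $P$ and $h_n\le6r$.

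To count the elements we divide $P$ into groups. Each point in (a) or (b) forms a group, and the points (c) of one square form two groups according to the parity of $l$. Every group lies on a line parallel to $e_2$, so any two groups are coplanar. The edges among their $k$ points form a planar graph and number at most $3k$.

Edges have length at most $12r$, so every group is joined to at most $c$ others. Hence there are at most $c\,\#P$ edges. Euler's formula and the inequality $\#\text{triangles}\ge2\,\#\text{tetrahedra}$ show that there are no more tetrahedra than edges. Therefore

$$\#\mathcal T_n\le c\,\#P\le cr^{-3}(1+N/K)\le c\kappa_nr^{-4}\le c\kappa_nh_n^{-4}.$$

### 5.2. Convergence of piecewise constants

Let $Y$ be the set of points of $\bigcup_{j\le n}(H_j\setminus H_j')$ within distance $7r$ of $\Omega$. No $H_j$ is parallel to a coordinate plane. For large $K$, the set $Y$ is therefore contained in $C_nK^2$ planar strips of bounded length and width $C_nr$, where $C_n$ depends only on $H_1,\dots,H_n$. After enlarging $C_n$, we can cover $Y$ by $C_n/(Kr^2)$ balls of radius $r$. We fix $K_n$ so large that this holds and $C_n/K_n\le1/n$.

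**LEMMA 5.1 (recovery).** *For every $w\in\mathcal D$ there are $w_n\in\mathcal L^0(\mathcal T_n)$ with $w_n\to w$ in $L^2(\Omega)$ and $\limsup\|Dw_n\|\le\|Dw\|$.*

*Proof.* Let $\Gamma$ be the union of the planes of $w$, and let $n$ be so large that they occur among $H_1,\dots,H_n$. Let $w^r$ be the mollification of $w$ with a standard nonnegative kernel of radius $r$, and set $w_n=J_{h_n}w^r$. These functions are uniformly bounded and agree with $w$ at distance greater than $7r$ from $\Gamma$. Thus $w_n\to w$ in $L^2(\Omega)$.

If $[w_n]_S\ne0$, there are a plane $H_j\subset\Gamma$ and points $x\in H_j$ and $z\in S^*$ with $|x-z|<r$.

Suppose first that $x\in H_j'$. Some vertex lies within $2r$ of $z$, so by (2.1) the vertices of $S$ lie within $3r$ of $x$. All such vertices belong to $H_j'$, and hence $S\subset H_j$. The centers $c_{T_\pm}$ lie within $9r$ of $x$. In the ball of radius $10r$ about $x$, the function $w$ only takes its two values on the two sides of $H_j$. Thus $|[w_n]_S|$ is at most the jump of $w$ across $S$. Together these sides contribute at most $\|Dw\|$.

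Otherwise $x\in Y$, and $S$ is contained in a ball $B$ of radius $8r$ that is concentric with one of the covering balls. Lemma 3.1, applied to $A=\theta I$ with a cutoff function $\theta$ for $B$, gives

$$\sum_{S\subset B}\ell_S|S|\le cr^3.$$

Since $|[w_n]_S|\le c\|w\|_{L^\infty}\ell_S/r$, all these sides contribute at most $c\|w\|_{L^\infty}C_n/K_n$, which tends to zero. ∎

### 5.3. Locking of affine elements

For a square $F$ as in (c) with lowest corner $p$, define the mixed difference

$$\delta_Fv=v(p+re_1+re_3)-v(p+re_1)-v(p+re_3)+v(p).$$

**LEMMA 5.2 (mixed differences).** *Every $v\in\mathcal S^1(\mathcal T_n)$ satisfies*

$$Nr^2\sum_F|\delta_Fv|\le24\,\|\nabla v\|_{L^1(\Omega)}.$$

*Proof.* We scale to $r=1$ and translate so that the two edges of $F$ parallel to $e_3$ have endpoints $a_\pm=(0,0,\pm\frac12)$ and $a_\pm'=(1,0,\pm\frac12)$. Then $m_l=(\frac12,lt,\frac{(-1)^l}4)$. We claim that for $0\le l<N$ the tetrahedra

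$$T_l=\operatorname{conv}\{a_-,a_+,m_l,m_{l+1}\},\qquad T_l'=\operatorname{conv}\{a_-',a_+',m_l,m_{l+1}\}$$

belong to $\mathcal T_n$. Set $\xi=\frac1{16}-l(l+1)t^2\in(0,\frac1{16}]$ and $\zeta=(l+\frac12)t\in(0,\frac18)$, and consider the ball $\{\pi\le0\}$ with

$$\pi(x)=(x_1^2-2\xi x_1)+(x_2^2-2\zeta x_2)+(x_3^2-\tfrac14).$$

On the lattice $\mathbb Z^2\times(\mathbb Z+\frac12)$ the three brackets are nonnegative, and they vanish together only at $a_\pm$. For the points (c) of $F$ we compute

$$\pi(m_k)=t^2(k-l)(k-l-1),$$

which is positive unless $k\in\{l,l+1\}$.

At every point (c) the three brackets are at least $\frac3{16}$, $-\frac1{64}$, and $-\frac3{16}$, respectively. A point (c) of another square satisfies $x_1\ne\frac12$, or $|x_2|\ge1$, or $|x_3|\ge\frac34$. This raises the corresponding bound by at least $\frac1{16}$, so $\pi>0$. The points (b) satisfy $|x_2|\ge10$ and also lie outside the ball.

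Thus the closed ball contains exactly the four vertices of $T_l$, all on its boundary, and $T_l$ is a Delaunay cell. The same argument with $1-x_1$ in place of $x_1$ applies to $T_l'$.

Both tetrahedra have volume $t/12$, and on both we have

$$v(m_{l+1})-v(m_l)=t\,\partial_2v-\tfrac12(-1)^l\,\partial_3v.$$

Here $\partial_3v=v(a_+)-v(a_-)$ on $T_l$ and $\partial_3v=v(a_+')-v(a_-')$ on $T_l'$. Subtracting the two identities gives

$$|\delta_Fv|\le2t\big(|\nabla v|_{T_l}|+|\nabla v|_{T_l'}|\big)=24\int_{T_l\cup T_l'}|\nabla v|\,\mathrm dx.$$

Different pairs $(F,l)$ give different tetrahedra. Summing and scaling back proves the lemma. ∎

We next relate the nodal values on the walls to the function in the whole cube. The boxes

$$B_p=p+[0,r)\times[0,L)\times[0,r),\qquad p\in(r\mathbb Z\times L\mathbb Z\times r\mathbb Z)\cap[0,1)^3,$$

partition $[0,1)^3$, and every such $p$ is a vertex. Define $\overline v=v(p)$ on $B_p$.

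**LEMMA 5.3 (nodal values).** *Every $v\in\mathcal S^1(\mathcal T_n)$ satisfies $\|v-\overline v\|_{L^1(\Omega)}\le cK^{-1}\|\nabla v\|_{L^1(\Omega)}$.*

*Proof.* All other vertices have distance at least $r/2$ from $p$. If $p$ and $q$ are distinct vertices of $T$, then

$$2(q-p)\cdot(c_T-p)=|q-p|^2\ge r^2/4.$$

Since $|c_T-p|\le6r$, the side of $T$ opposite to $p$ has distance at least $r/48$ from $p$. The cube $C_p=p+[0,r/100]^3\subset B_p$ is therefore covered by elements that contain $p$. It follows that $|v-v(p)|\le r|\nabla v|$ almost everywhere in $C_p$.

Let $\widehat v$ be the mean of $v$ on $B_p$. Poincaré's inequality on boxes gives $\|v-\widehat v\|_{L^1(B_p)}\le cL\|\nabla v\|_{L^1(B_p)}$. Hence also $|C_p||\widehat v-v(p)|\le cL\|\nabla v\|_{L^1(B_p)}$. Because $|B_p|\le cK|C_p|$, we obtain

$$\|v-v(p)\|_{L^1(B_p)}\le cKL\|\nabla v\|_{L^1(B_p)}.$$

We sum over $p$ and use $KL=K^{-1}$. ∎

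*Proof of Theorem 5.1.* Assertion (i) follows from Lemma 5.1, the density of $\mathcal D$, a diagonal argument, and Lemma 2.1 with $\lambda=1$.

For (ii) write $v_n=u_n^1$. Since $E(v_n)\le E(0)$, this sequence is bounded in $BV(\Omega)\cap L^2(\Omega)$. A subsequence that converges weakly in $L^2(\Omega)$ to $v$ thus converges in $L^1(\Omega)$. By Lemma 5.3 also $\overline v_n\to v$ in $L^1(\Omega)$.

Let $\theta\in C_c^\infty(\Omega)$, and let $\partial_i^-$ be the backward difference quotient with step $r$. For large $n$, summation by parts and Lemma 5.2 give

$$\Big|\int_\Omega\overline v_n\,\partial_1^-\partial_3^-\theta\,\mathrm dx\Big|\le\|\theta\|_{L^\infty}L\sum_F|\delta_Fv_n|\le\frac{24L}{Nr^2}\|\theta\|_{L^\infty}\|\nabla v_n\|_{L^1(\Omega)}.$$

Since $L/(Nr^2)=1/\kappa_n\to0$, we conclude that $\int_\Omega v\,\partial_1\partial_3\theta\,\mathrm dx=0$, that is, $v\in X$.

Finally, $X$ is closed in $L^2(\Omega)$, and $u\to g$ in $L^2(\Omega)$ as $\alpha\to\infty$. If $g\notin X$ and $\alpha$ is large, weak lower semicontinuity of the norm yields

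$$\liminf_{n\to\infty}\|u-u_n^1\|_{L^2(\Omega)}\ge\operatorname{dist}(u,X)>0.\qquad∎$$
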